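# Local Dynamics of the Community Formation Game Converge in $O(m^{3/2})$ Steps on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how long selfish agents take to settle into overlapping communities in the community formation game of Chen, Liu, Sun and Wang (2010). For the personalized modularity gain and a linear loss with factor $c$, those authors bound the number of steps to a local equilibrium by $O(m^2)$ on a graph with $m$ edges, provided that $4cm^2$ is an integer.

We prove the bound $O(\min\{m^2,\ \Delta^2\Lambda\, m^{3/2}\})$ for every real $c>0$ and every order of the agents, where $\Delta$ is the maximum degree and $\Lambda$ is the least common multiple of the degrees. This is $O(m^{3/2})$ for bounded degree and $m^{3/2+o(1)}$ for $\Delta=o(\log m)$.

We also prove two lower bounds for the worst-case order, when each agent must keep at least one community. For $c\ge 1/m$, a graph of maximum degree four can take $\Omega(m^{3/2})$ steps, so the exponent is optimal. For $c\ge 5/m$, a graph of maximum degree $O(\log^5 m)$ can take $m^2/\log^{O(1)}m$ steps, so the factor $\Lambda$ cannot be replaced by a polynomial in $\Delta$.

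## 1 Introduction

People in a social network choose their own communities, and most of them choose more than one. Chen, Liu, Sun and Wang [6] turned this observation into a method for detecting overlapping communities. In their *community formation game*, each node earns a personalized form of modularity and pays a fee $c$ for each additional membership. Their algorithm LocalEquilibrium starts from singleton communities and lets one node at a time join, leave or switch a community, until no node wishes to do so.

The convergence guarantee for this method is Theorem 3 of [6]: if $4cm^2$ is an integer, the algorithm stops after $O(m^2)$ steps. The proof uses a potential of bounded range that changes by $\Omega(1/m^2)$ in each step. It leaves open whether a run can really consist of so many tiny improvements. The question matters most for sparse networks, where $m^2$ steps would mean that a typical agent with a handful of friends revises her choice a linear number of times.

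In this paper, we show that the answer depends on the arithmetic of the degrees. Let $\Delta$ be the maximum degree and $\Lambda$ the least common multiple of the degrees. Our main result (Theorem 2) is that, for every real $c>0$, every run takes
$$O\big(\min\{m^2,\ \Delta^2\Lambda\, m^{3/2}\}\big)$$
steps. The factor $\Lambda$ is needed only when large communities appear. If the sum of the degrees in each community stays at most $m/(2\Delta)$, the run takes $O(\Delta^3m^{3/2})$ steps.

For the upper bound, we look at the volumes of the communities modulo $2m/\Lambda$. A step of small gain may involve two communities of very different volumes, but their residues must be close, and the step evens them out. We design a second potential that detects this. Steps of large gain may raise the second potential, and we charge the increase to the first.

For the lower bounds, we construct graphs together with orders in which to pick the nodes. These runs start from singletons, use only best operations, and assume that every agent keeps at least one community. Under that convention and for $c\ge5/m$, the worst-case number of steps is as follows.

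| Bound on the maximum degree | Bound of [6] | This paper |
|---|---|---|
| a constant $\Delta\ge4$ | $O(m^2)$ | $\Theta(m^{3/2})$ |
| $4\le\Delta=o(\log m)$ | $O(m^2)$ | $m^{3/2+o(1)}$ |
| $\Delta\ge 3\ln^5 m$ | $O(m^2)$ | $m^{2-o(1)}$ |

The first two rows hold already for $c\ge1/m$, which includes the value used in the experiments of [6]. The last row shows that the exponent $2$ cannot be lowered for all graphs. Our lower bounds concern the worst order of picks, which is what Theorem 3 of [6] bounds. They do not concern the expected number of steps under a random order.

### 1.1 Related work

Modularity is due to Newman [14]. When joining a second community is never profitable and nobody may leave her last one, LocalEquilibrium is essentially the local moving phase of the Louvain algorithm [3]. Bläsius and Fischbeck [2] record an $O(m^2)$ bound for that phase, and Cade et al. [5] also bound the number of moves through the smallest possible improvement. Cohen-Addad et al. [7] analyze Louvain on the stochastic block model. Felipe, Avrachenkov and Menasché [10] prove pseudo-polynomial convergence for the related game based on the constant Potts model. We are not aware of an earlier subquadratic bound for the community formation game, even on bounded-degree graphs.

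The closest work in spirit is that of Ducoffe, Mazauric and Chaintreau [9]. They replace an $O(n^2)$ potential bound by $\Theta(n^{3/2})$ for a coloring game in which utilities are group sizes. The exponent is that of the longest chains in the dominance order on integer partitions [12], and it also governs sand piles on a line [11]. Our second potential adapts the rank statistic of this literature, and our degree-four example is a sand pile. The dominance argument does not apply directly to our game. Agents have different degrees, trade neighbors against volume in both directions, and change the total volume when they join or leave.

Our second lower bound uses two further known ideas. One is the recursive doubling of flow augmentations, which goes back to Zadeh [15] (see also [8]); our gadget is the bridge network familiar from Braess's paradox [4]. The other is approximation by signed sums of unit fractions. Our Lemma 5 follows the method of Bettin, Molteni and Sanna [1], who bound a characteristic function by counting divisors.

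Section 2 recalls the game and removes the integrality assumption on $c$. Section 3 proves the main upper bound. Section 4 presents the slow networks, and Section 5 lists open problems.

## 2 The game-theoretic framework

### 2.1 Community formation game

We follow the definitions of [6]. Let $G$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated nodes. Let $A$ be its adjacency matrix, $d_i$ the degree of node $i$, and $\Delta$ the maximum degree. We write $M=2m$.

**Strategies and utilities.** Each node $i$ holds a set $L_i\subseteq[k]$ of community labels, where $k\ge n$. In the profile $\mathcal L=(L_1,\dots,L_n)$, its utility is
$$u_i(\mathcal L)=\frac1{2m}\sum_{j\in[n]}\Big(A_{ij}\,\mathbf 1[L_i\cap L_j\ne\emptyset]-\frac{d_id_j}{2m}|L_i\cap L_j|\Big)-c\,(|L_i|-1).$$
The *volume* $\operatorname{vol}(C)$ of a community $C$ is the sum of the degrees of its members. A neighbor of $i$ is *covered* if it shares a label with $i$. Let $\operatorname{cov}_i$ count these neighbors and let $\kappa=cM^2$. Then
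$$M^2u_i=M\operatorname{cov}_i-\,d_i\sum_{C\in L_i}\operatorname{vol}(C)-\kappa(|L_i|-1).$$

**Local operations.** A node may *join* (add a label), *leave* (drop a label) or *switch* (replace a label). A *local equilibrium* is a profile in which no such operation raises the utility of the node that performs it.

> **Algorithm 1** LocalEquilibrium($G$), from [6]
>
> 1. Give every node a label of its own.
> 2. While the profile is not a local equilibrium, pick a node. If it has an improving operation, apply one of largest gain.

In [6] the picks are random. We allow any picks and any tie-breaking. As in [6], a *step* is a pick that changes the profile. Our upper bounds hold whether or not a node may drop its last label.

### 2.2 Rounding the loss

Consider a step by a node of degree $d$. Let $a$ be the change in its number of covered neighbors, and let $w_C$ be the volume of $C$ without this node. The step raises the node's scaled utility $M^2u_i$ by
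$$\begin{cases}Ma+d(w_C-w_{C'})&\text{for a switch from $C$ to $C'$},\\ Ma-d(w_{C'}+d)-\kappa&\text{for joining $C'$},\\ Ma+d(w_C+d)+\kappa&\text{for leaving $C$}.\end{cases}\tag{1}$$

**Definition 1 (Rounded gain).** *Let $\kappa^*=\kappa$ if $\kappa$ is an integer, and $\kappa^*=\lfloor\kappa\rfloor+\frac12$ otherwise. Let $\kappa_d=\min\{\kappa^*,Md\}$. The* rounded gain *$s$ of a step is (1) with $\kappa_d$ in place of $\kappa$.*

**Lemma 1.** *Every step has $s\ge1/2$, and the rounded gains of a run sum to at most $2M^2$.*

*Proof.* Since $2s$ is an integer, the first claim needs only $s>0$. This is clear for a switch. Note that an integer compares with $\kappa^*$ exactly as it does with $\kappa$. For a join, the integer $Ma-d(w_{C'}+d)$ exceeds $\kappa$, so it exceeds $\kappa^*\ge\kappa_d$. For a leave, the integer $-Ma-d(w_C+d)$ is smaller than $\kappa$. It is also smaller than $Md$, because $a\ge-d$. Hence it is smaller than $\kappa_d$.

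For the second claim we use the potential of [6] with the rounded losses. Let $e(\mathcal L)$ be the number of edges whose ends share a label, and put
$$\Phi(\mathcal L)=\tfrac12\sum_C\operatorname{vol}(C)^2+\sum_i|L_i|\big(\tfrac12d_i^2+\kappa_{d_i}\big)-M\,e(\mathcal L).$$
Each step lowers $\Phi$ by exactly $s$. Initially $\Phi=\sum_i(d_i^2+\kappa_{d_i})\le\frac32M^2$, and always $\Phi\ge-\frac12M^2$. □

The quadratic bound therefore needs no assumption on $c$.

**Theorem 1.** *For every real $c>0$,* LocalEquilibrium *takes at most $16m^2$ steps.*

## 3 Local equilibrium and a second potential

We first bound the amount of overlap that a run can create.

**Lemma 2.** *Throughout a run, $|L_i|\le d_i$ for all $i$. Hence $\sum_C\operatorname{vol}(C)\le\Delta M$.*

*Proof.* The claim holds initially, and only a join increases $|L_i|$. By (1), an improving join covers a new neighbor, so at most $d_i-1$ neighbors were covered before it. If $|L_i|\ge d_i$, some label of $i$ can therefore be dropped without uncovering a neighbor. Switching that label to the new one is strictly better than the join, so the algorithm does not perform the join. □

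**Levels.** We next put the three operations into one form. For each degree $d$ of $G$, let $b_d$ be an integer nearest to $\kappa_d/M$, and let
$$z_d=-d-\frac{\kappa_d-Mb_d}{d}.$$
The *source level* $y$ of a step is $w_C$ if the node gives up a label $C$, and $z_d$ otherwise. The *target level* $y'$ is $w_{C'}$ if the node acquires a label $C'$, and $z_d$ otherwise. By (1),
$$s=Ma'+d(y-y'),\tag{2}$$
where the integer $a'$ equals $a$, $a-b_d$ or $a+b_d$ for a switch, a join or a leave, respectively.

**Folding the volumes.** Fix a real period $\theta\ge\Delta$ and let $q=\sqrt M$. For a profile, define
$$N(t)=\sum_C\#\{j\in\mathbb Z:\ 0\le t+j\theta<\operatorname{vol}(C)\}.$$
Thus we wind each interval $[0,\operatorname{vol}(C))$ around a circle of length $\theta$ and count the layers above $t$. The function $N$ is $\theta$-periodic and right-continuous. At $t\notin\theta\mathbb Z$ it drops by the number of communities whose volume is congruent to $t$ modulo $\theta$. In particular, it is non-increasing on $[0,\theta)$. Its integral over one period is the total volume.

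The *windows* are the interval $[0,\Delta q)$, the intervals $[z_d,z_d+d)$ for the degrees $d$ of $G$, and all their translates by $\theta\mathbb Z$. Let $W$ be their union. In any profile of total volume at most $\Delta M$, the monotonicity of $N$ gives
$$N(t)\le\frac{\Delta M}{\Delta q}=q\qquad\text{for }t\notin W.\tag{3}$$

For each window $[\alpha,\beta)$, take Lebesgue measure on $[\alpha,\beta+1]$ together with an atom of mass $q+1$ at $\beta$. Let $\mu$ be the sum of these measures, and let $B$ be its mass per period. The distinct degrees sum to at most $\min\{\Delta^2,M\}\le\Delta q$, so
$$q\le B\le 2\Delta q+(\Delta+1)(q+2)\le8\Delta q.\tag{4}$$
Let $\Gamma$ be the right-continuous distribution function of $\mu$ with $\Gamma(0)=0$. Then $f(t)=\Gamma(t)-Bt/\theta$ is $\theta$-periodic, and $|f|\le B$. Neither $W$ nor $f$ depends on the profile.

**Definition 2 (Price and folded potential).** *The* price *of a profile is the periodic function*
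$$p(t)=f(t)-\mathbf 1[t\notin W]\,N(t).$$
*Its* folded potential *is*
$$\Xi=\sum_C\int_0^{\operatorname{vol}(C)}\!f(t)\,dt\;-\;\sum_i|L_i|\int_{z_{d_i}}^{z_{d_i}+d_i}\!f(t)\,dt\;-\;\int_{[0,\theta)\setminus W}\binom{N(t)}2dt .$$

If the total volume is at most $\Delta M$, then (3) and (4) bound each of the three terms by $B\Delta M$ in absolute value. Hence
$$|p|\le2B,\qquad|\Xi|\le3B\Delta M.\tag{5}$$

Up to a linear correction, the price is monotone, and it grows at every possible source level.

**Lemma 3.** *In a profile of total volume at most $\Delta M$, the function $P(t)=p(t)+Bt/\theta$ is non-decreasing. Moreover:*

1. *if $y\in W$, then $P(t')-P(t)\ge t'-t$ whenever $y\le t\le t'\le y+1$;*
2. *if $y\notin W$ is the volume of a community, then $P$ jumps by at least $1$ at $y$.*

*Proof.* We have $P=\Gamma+R$, where $R(t)=-\mathbf 1[t\notin W]N(t)$ is a right-continuous step function with values in $[-q,0]$. Consider the jump at a point $t$.

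- If $t\in W$, then $R(t)=0$, so $R$ does not jump down.
- If $t\notin W$ and the points just left of $t$ lie in $W$, then $t$ is the right end of a window. Here $\Gamma$ jumps by at least $q+1$, so $P$ jumps by at least $1$.
- Otherwise $t\notin\theta\mathbb Z$, and $R$ jumps up by the number of communities whose volume is congruent to $t$.

So $P$ has no downward jumps, and claim 2 holds. Between jumps, $P$ grows with the density of $\mu$. This density is at least $1$ on $[y,y+1]$ when $y\in W$, which gives claim 1. □

Call a step *regular* if $y-y'\equiv s/d\pmod\theta$.

**Lemma 4.** *Every step raises $\Xi$ by at most $4\Delta B$. In a regular step, the change in $\Xi$ is at most*
$$\frac{Bs}{\theta}-\frac1{4\Delta}.$$

*Proof.* Let $\mathcal L^\circ$ be the profile in which the moving node has dropped its old label (if any) but has not yet acquired its new one (if any). Its total volume is at most $\Delta M$ by Lemma 2. In this proof, $N$, $p$ and $P$ refer to $\mathcal L^\circ$.

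Suppose we add the node to a community of volume $w$ in $\mathcal L^\circ$. Since $d\le\theta$, the function $N$ increases by exactly one on $[w,w+d)+\theta\mathbb Z$ and is unchanged elsewhere. We have $\binom{N+1}2-\binom N2=N$, and $p=f$ on the window $[z_d,z_d+d)$. So $\Xi$ changes by
$$\int_w^{w+d}p-\int_{z_d}^{z_d+d}p .$$
For $w=z_d$ this expression is zero, which matches adding no label. The profiles before and after the step are thus the cases $w=y$ and $w=y'$, and the step changes $\Xi$ by
$$\int_{y'}^{y'+d}p-\int_y^{y+d}p .\tag{6}$$
The first claim now follows from (5).

For a regular step, put $g=s/d\ge1/(2\Delta)$. By periodicity, (6) equals
$$\int_y^{y+d}\big(p(t-g)-p(t)\big)\,dt=\frac{Bs}\theta-\int_0^d\big(P(y+\tau)-P(y+\tau-g)\big)\,d\tau .$$
The last integrand is non-negative by Lemma 3. The level $y$ is either $z_d\in W$ or a volume in $\mathcal L^\circ$, so one of the two cases of that lemma applies. In the first case the integrand is at least $\min\{\tau,g\}$ for $0\le\tau\le1$. In the second it is at least $1$ for $0\le\tau<g$. In both cases the integral is at least $\frac12\min\{g,1\}\ge1/(4\Delta)$. □

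We can now combine the two potentials.

**Theorem 2.** *Let $c>0$ be any real number, and let $\Lambda$ be the least common multiple of the degrees of $G$. Every run of* LocalEquilibrium *reaches a local equilibrium within*
$$O\big(\min\{m^2,\ \Delta^2\Lambda\,m^{3/2}\}\big)$$
*steps, with an absolute implied constant. More generally, if all community volumes in the run are at most $v$, then $\Lambda$ may be any integer that is at least $\Delta$ and is divisible by every degree larger than $m/(2v)$.*

*Proof.* It suffices to prove the general form. If $\Delta\Lambda>M$, the claim follows from Theorem 1. Otherwise take $\theta=M/\Lambda\ge\Delta$.

By (2), a step is regular if $a'=0$ or if $d$ divides $\Lambda$. So an irregular step has $a'\ne0$ and $dv\le M/4$. If it is a switch, then $d|y-y'|\le dv\le M/4$. If it joins or leaves $C$, then
$$d|y-y'|\le d(w_C+d)+|\kappa_d-Mb_d|\le 3M/4 .$$
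Since $s>0$, equation (2) forces $a'\ge1$ and $s\ge M/4$. By Lemma 1, there are at most $8M$ irregular steps.

Let $T$ be the number of regular steps. We sum Lemma 4 over the run and apply Lemma 1 and (5):
$$\frac T{4\Delta}\le\frac{2M^2B}{\theta}+8M\cdot4\Delta B+6B\Delta M\le40BM\Lambda .$$
By (4), the run has at most $8M+1280\,\Delta^2\Lambda M^{3/2}$ steps. Theorem 1 supplies the other term of the minimum. □

**Corollary 1.** *For every $c>0$, the number of steps is at most*

1. *$O(m^{3/2})$ if $\Delta$ is bounded;*
2. *$m^{3/2+\alpha+o(1)}$ if $\Delta\le\alpha\ln m$ for a fixed $\alpha>0$, and $m^{3/2+o(1)}$ if $\Delta=o(\log m)$;*
3. *$O(\Delta^{r+2}m^{3/2})$ if $G$ has $r$ distinct degrees;*
4. *$O(\Delta^3m^{3/2})$ if all volumes in the run are at most $m/(2\Delta)$.*

*Proof.* For the first two claims, the prime number theorem gives $\operatorname{lcm}(1,\dots,\Delta)=e^{(1+o(1))\Delta}$. For the third, $\Lambda\le\Delta^r$. For the fourth, take $\Lambda=\Delta$. □

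## 4 Networks with slow convergence

In this section a node may not drop its last label. This convention keeps the losses non-negative, as the proof of Theorem 3 in [6] assumes. We describe an initial part of a run, which can then be continued arbitrarily. The descriptions work however ties are broken.

Every node will hold exactly one label. For a picked node of degree $d$, define the *score* of a community $C$ as
$$M\cdot(\text{number of its neighbors in }C)-d\,w_C .$$
By (1), joining $C$ is not improving if the node has at most $\kappa/M$ neighbors in $C$. This will always be the case. The picked node therefore switches to a community of highest score, unless it is already in one. Note that a community with at most one of its neighbors scores less than $M$.

### 4.1 Networks of degree four

A *strip* is a sequence of nodes in which two nodes are adjacent exactly when their positions differ by one or two. A *block* is a community that meets the strip in an interval of at least two nodes.

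Whenever we pick a node of a strip, communities containing two of its strip neighbors will score $2M\pm o(M)$, and all others will score at most $M+o(M)$. This makes the following moves available.

- **Seed.** Pick a singleton whose four strip neighbors are singletons and outscore all other communities. It switches to one of them. If that neighbor is two positions away, pick the node in between, which follows. This creates a block.
- **Grow.** Pick a singleton next to the end of a block. It switches to that block or, if it lies between two blocks, to one of them.
- **Shift.** Pick the end node of a block with at least three strip nodes, where it touches another block. The node has two strip neighbors in each, and it switches if the other block scores higher. If it has no further neighbors in the two blocks, this means that the other block has smaller $w_C$.

Consider $K$ consecutive blocks made only of strip nodes of a common degree. If two adjacent sizes differ by at least two, we can shift a node from the larger block to the smaller. We call repeating this for as long as possible *rebalancing*. It terminates because the sum of the squared sizes decreases. It never raises the largest size or lowers the smallest. At the end adjacent sizes differ by at most one, so every size is within $K/2$ of the mean.

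**Theorem 3.** *Suppose that label sets must be nonempty. For every large $m$ there is a graph with $m$ edges and maximum degree four on which, for every $c\ge1/m$, some order of picks makes* LocalEquilibrium *take $\Omega(m^{3/2})$ steps.*

*Proof.* Take a strip with $\ell=\lfloor(m+3)/2\rfloor$ nodes, and add one disjoint edge if needed to reach $m$ edges. Let $K=\lfloor\sqrt\ell/4\rfloor$. Seed blocks at positions $10,20,\dots,10K$, and close the gaps between them by growing. Then repeat the following $8K^2$ times: grow the last block by one node to the right, and rebalance.

All blocks have size $O(K)=o(M)$ throughout, so the scores are as required. A picked node has at most two neighbors in any community, and $\kappa\ge2M$, so no join is improving.

At the end the mean size is at least $8K$, so every block has at least $7K$ nodes. For $t<K$, the right end of the $t$-th block has moved from a position at most $10K+2$ to a position at least $7Kt$. One shift moves one such end by one position. The number of shifts is thus at least $\sum_{t<K}(7Kt-10K-2)=\Omega(K^3)=\Omega(m^{3/2})$. □

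### 4.2 Short sums of unit fractions

A node of degree $d$ is willing to give up one neighbor in exchange for a volume difference of $M/d$. Signed sums of these exchange rates are multiples of $M/\Lambda$, which is what Theorem 2 exploits. With polylogarithmic degrees, short signed sums can approximate any small number. From now on $M$ is large and
$$D=\lceil\ln^5M\rceil .$$

We use the Erdős–Turán inequality [13, Chapter 1] in the following form. If $X$ is uniformly distributed on a finite multiset in $\mathbb R/\mathbb Z$, then for every arc $I$ and every integer $n_0\ge1$,
$$\big|\Pr[X\in I]-|I|\big|=O\Big(\frac1{n_0}+\sum_{j=1}^{n_0}\frac{|\mathbb E\,e^{2\pi ijX}|}{j}\Big).$$

**Lemma 5.** *For every $\xi\in[0,1/(2D)]$ there is a sum of $O(\ln^3M)$ terms $\pm1/d$, with integers $d\in[D,2D]$, that is within $1/M$ of $\xi$ and whose partial sums all lie in $[-1/D,1/D]$.*

*Proof.* Let $\mathcal P$ be the set of primes in $(D,2D]$. By the prime number theorem, $|\mathcal P|\ge D/(2\ln D)$. Let $\lambda=1/(100\ln M)$ and $1\le j\le M^2$.

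If $p\in\mathcal P$ and $jD/p$ is within $\lambda$ of an integer, then $p$ divides an integer within $2\lambda D$ of $jD$. There are at most $5\lambda D$ such integers. Each lies in $[1,M^3]$, so it has at most $3\ln M/\ln D$ divisors in $\mathcal P$. Hence at most $0.15D/\ln D\le|\mathcal P|/2$ primes have this property.

Let $X_1$ be $0$ with probability $1/2$, and otherwise $D/p$ for a uniformly random $p\in\mathcal P$. Then
$$|\mathbb E\,e^{2\pi ijX_1}|\le\mathbb E_p|\cos(\pi jD/p)|\le\tfrac12+\tfrac12\cos(\pi\lambda)\le1-\lambda^2 .$$
Let $X$ be the sum of $r=\lceil2\lambda^{-2}\ln M\rceil$ independent copies of $X_1$. Its Fourier coefficients for $1\le j\le M^2$ are at most $M^{-2}$ in absolute value. With $n_0=M^2$, the error in the Erdős–Turán inequality is $O(M^{-2}\ln M)$, which is less than $2D/M$. So some outcome satisfies $|X-b-D\xi|\le D/M$ for an integer $b$, and $|b|\le r+1$.

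Divide by $D$ and write $-b/D$ as $|b|$ terms $\pm1/D$. This gives the required sum. To order it, add a positive term when the partial sum is at most zero, and a negative term otherwise. Once one sign is exhausted, the partial sums move monotonically to the total. □

### 4.3 Networks of polylogarithmic degree

We now build a train of $K$ blocks that travels back and forth along a strip about $K$ times, at a cost of about $K^3$ steps per trip. The train is driven by a flow of volume through large communities. Put
$$h=\frac MD,\qquad K=\Big\lfloor\sqrt{M/D^3}\Big\rfloor,\qquad J=\lfloor\log_2K\rfloor,\qquad F=2K^2D,\qquad\eta=10KD .$$
Since $F\le2M/D^2$, we have $JF=o(h)$.

**Hubs.** Each *hub* is a community that forms a block on its own strip of $\lceil2h\rceil$ nodes. It has a *nominal volume* in $[h,3h]$. Nodes of this strip at positions between $h/20$ and $h/10$ may serve as *ports*. A port has exactly one neighbor off the strip, and the other nodes have none.

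At the start of the run, we seed blocks at positions $10$ and $20$ of each such strip and close the gap between them. The left block is the *drain*. The right block is the hub, which we grow to the right until it is within $4$ of its nominal volume. The outside neighbors of the ports are still singletons and $h=o(M)$, so these moves are available. The hub now contains all its ports, and they are never picked again.

From then on, growing the hub raises its volume by $4$, and shifting its leftmost node into the drain lowers it by $4$. We can thus *tune* a hub to within $4$ of a target. This remains possible under the following condition:

$(*)$ every hub stays within $o(h)$ of its nominal volume and sends a total volume $o(h)$ to its drain.

Indeed, under $(*)$ the drain stays smaller than the hub, the left end of the hub never reaches the ports, and its right end never reaches the end of the strip. We verify $(*)$ in the proof of Theorem 4.

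**Links.** A *pad* is a new node with $D$ new leaves, attached to a given node in order to raise its degree. Pads and their leaves are never picked.

Let $\varepsilon\in\{-1,0,1\}$ and let $d\in[D,2D]$ be an integer. A *link* of *cost* $\varepsilon M/d$ from a hub $H$ to a hub $H'$ consists of $4\lfloor F/d\rfloor$ nodes, called *tokens*. Each token is adjacent to $9$ ports of $H$, to $9-\varepsilon$ ports of $H'$, and to enough pads to have degree $d$. Traversed backwards, the link has the opposite cost.

For a token, both hubs score at least $8M-2D(3h+o(h))>M$, so they outscore all other communities. The score of $H'$ minus that of $H$ is $d(w_H-w_{H'})-\varepsilon M$. Hence a picked token ends up in $H'$ whenever
$$\operatorname{vol}(H)-\operatorname{vol}(H')>\operatorname{cost}(H\to H')+2D .\tag{7}$$
The same statement holds with the roles of $H$ and $H'$ exchanged.

**The track.** The *track* between two hubs $Y$ and $Z$ of nominal volume $2h$ is a strip of $4K^2$ nodes. Each of its nodes is adjacent to two ports of $Y$ and two ports of $Z$. The missing strip neighbors at the left end are replaced by further ports of $Y$, and those at the right end by further ports of $Z$. We count these substitutes as strip neighbors. Pads bring every track node to degree $D$. The track has cost zero.

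If $Y$ contains $\nu$ strip neighbors of a track node, its score is
$$\nu M-D(w_Y-2h)=\nu M\pm o(M),\tag{8}$$
and likewise for $Z$. So on the track these hubs act as blocks whose volumes have been reduced by $2h$. Seeding is possible, because a singleton track node has smaller volume than a pad.

**The network.** The *main* hubs are $X,Y,Z$ and $R_j,S_j$ for $1\le j\le J$, all of nominal volume $2h$. By Lemma 5, for each $0\le j\le J$ there is a path of $O(\ln^3M)$ links whose total cost $U_j$ is within $1$ of $2\eta(2^{j+1}-1)$. We call it a *chain*. These costs satisfy
$$U_0\ge\eta,\qquad U_j-2U_{j-1}\ge\eta,\qquad U_J\le20F.\tag{9}$$
The interior hubs of each chain are new. The nominal volume of such a hub is $2h$ minus the cost from the start of the chain to it. By Lemma 5, this lies in $[h,3h]$.

We connect the main hubs by

- a chain $X\to Z$ of cost $U_0$, and the track between $Z$ and $Y$;
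- for each $j\ge1$, chains $X\to R_j$ and $S_j\to Y$, each of cost $U_j$;
- for each $j\ge1$, links $R_j\to S_j$, $R_j\to Y$ and $X\to S_j$ of cost zero, with $d=D$.

There are $O(\ln^4M)$ hubs and links. Each of them, and the track, accounts for $O(M/D)$ edges including pads. The total is $O(M/\ln M)$, and we add disjoint edges to reach exactly $m$. Each hub needs $O(JF/D)=o(h)$ ports, which are available. The maximum degree is at most $2D$.

**The schedule.** We view the following paths from $X$ to $Y$ as signed unit flows on the links and the track:
$$\alpha_0=XZY,\qquad\alpha_j=XR_jS_jY,\quad\beta_j=XR_jY,\quad\gamma_j=XS_jR_jY,\quad\delta_j=XS_jY .$$
Their costs are $U_0$, $2U_j$, $U_j$, $0$ and $U_j$, respectively, and $\alpha_j+\gamma_j=\beta_j+\delta_j$. Let $\mathcal C_0$ be the empty list, and for $j\ge1$ let
$$\mathcal C_j=\big(\alpha_{j-1}-\beta_j,\ \ \mathcal C_{j-1},\ \ \gamma_j-\alpha_0,\ \ \alpha_{j-1}-\delta_j,\ \ \mathcal C_{j-1}\big).$$
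The three displayed differences are simple cycles, which we say have *rank* $j$.

**Lemma 6.** *Every cycle in $\mathcal C_J$ has cost at most $-\eta$. The list has $3\cdot2^{J-j}$ entries of rank $j$, and at least $2^J$ entries that use the track. Every prefix sum of the list lies in $[-2,2]$ on each link, and in $\{0,1\}$ on the track directed from $Z$ to $Y$.*

*Proof.* The costs follow from (9), and the counts from the recursion. We claim that the running sum of $\mathcal C_j$, started at $\alpha_j$, ends at $\alpha_0$, stays in $[-1,1]$ on every link, and stays in $\{0,1\}$ on the track.

This is trivial for $j=0$. For $j\ge1$, the part of the running sum on the chains and links with index $j$ is successively $\alpha_j$, then $\alpha_j-\beta_j$, then $\alpha_j-\beta_j+\gamma_j=\delta_j$, and finally $0$. Each of these lies in $[-1,1]$. The remaining part goes from $0$ to $\alpha_{j-1}$, and then to $\alpha_0$ by induction. It returns to $0$, and then repeats the passage to $\alpha_0$. This proves the claim. Subtracting $\alpha_J$ gives the lemma. □

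**Theorem 4.** *Suppose that label sets must be nonempty. For every large $m$ there is a graph with $m$ edges and maximum degree at most $3\ln^5m$ on which, for every $c\ge5/m$, some order of picks makes* LocalEquilibrium *take $\Omega(m^2/\ln^{30}m)$ steps.*

*Proof.* We use the graph above. A picked node has at most $10$ neighbors in any community, and $\kappa\ge10M$, so no join is improving.

*Preparation.* First build the hubs. For every link, the difference between the nominal volumes of its ends is within $U_J\le20F$ of its cost. Treat each end of each link in turn. Tune that hub to $30F$ below its nominal volume and pick $2\lfloor F/d\rfloor$ singleton tokens of the link. Their total volume is at most $2F$, so all of them enter that hub by (7). Then tune the hub back to its nominal volume.

On the track, seed $K$ blocks at the midpoints of the intervals $(10+(t-1)K,\ 10+tK]$ for $1\le t\le K$. We call these blocks *cars*. Grow the cars over these intervals, grow $Y$ over the positions to their left, and grow $Z$ over those to their right. Only the last singleton of a gap has a choice, so every boundary is within one position of the intended one. The cars thus have $K^2\pm2$ nodes in total. Rebalance them, and tune $Y$ and $Z$ back.

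*Executing a cycle.* We now process the entries of $\mathcal C_J$ in order. Write a cycle as $H_0,H_1,\dots,H_r=H_0$, where $r=O(\ln^3M)$. Choose $H_0$ to be a main hub, such that the track is the last arc if it is used. For $0\le i<r$, tune $H_i$ to the target
$$2h-20D(i+1)-\operatorname{cost}(H_0\to\dots\to H_i).\tag{10}$$
Across every arc but the last, the target drops by the cost plus $20D$. Across the last arc, it drops by the cost plus at least $\eta-20Dr\ge\eta/2$.

Perform $2K^2$ rounds, indexed by $\varphi=D,2D,\dots,F$. In round $\varphi$, consider each link of the cycle, with token degree $d$, and bring the number of tokens sent across it during this cycle to $\lfloor\varphi/d\rfloor$. If the cycle uses the track, also advance the train:

1. shift the end track node of $H_{r-1}$ into the adjacent car;
2. shift the outer node of the car at the other end into $H_0$;
3. rebalance the cars.

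After the last round, tune all hubs of the cycle back to their nominal volumes.

*The moves are available.* During round $\varphi$, the volume that a hub has received in these rounds lies in $(\varphi-3D,\varphi]$, and so does the volume it has sent. Every hub of the cycle is therefore within $4D$ of its target, and (7) holds on every link of the cycle. By Lemma 6, no end of a link runs out of tokens.

The total size of the cars is the same after every round. Rebalancing therefore keeps all car sizes in $[3,2K]$. When the track is used, (10) gives
$$w_{H_{r-1}}-2h\ge\eta/2-5D>2KD\qquad\text{and}\qquad w_{H_0}-2h<0 .$$
By (8), both shifts at the ends of the train are best operations. By Lemma 6, the train moves alternately $2K^2$ positions to the right and $2K^2$ positions back. So $Y$ and $Z$ always keep at least nine track nodes each.

*Verification of $(*)$.* A cycle of rank $j$ contains at most three chains, each of cost at most $U_j$. Comparing (10) with the nominal volumes, and using $Dr=o(\eta)$, we see that every target is within $O(U_j)$ of nominal. So hubs stay within $O(F)$ of their nominal volumes, as they also do during the preparation.

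The preparation sends volume $O(JF)$ to each drain. By Lemma 6, the cycles send at most
$$\sum_{j=1}^J3\cdot2^{J-j}\cdot O(2^j\eta)=O(JK\eta)=O(JF).$$
Since $JF=o(h)$, condition $(*)$ holds throughout.

*Counting.* In one trip, the train moves $2K^2$ positions and has length at most $K^2+2$. Each of its $K-1$ inner boundaries therefore moves at least $K^2-2$ positions, at one step per position. There are at least $2^J\ge K/2$ trips. The run has $\Omega(K^4)=\Omega(M^2/D^6)=\Omega(m^2/\ln^{30}m)$ steps. □

## 5 Conclusion

We have sharpened the convergence theorem of the community formation game to $O(\min\{m^2,\Delta^2\Lambda m^{3/2}\})$ steps, for every positive loss factor and every order of the agents. For nonempty label sets and the loss factors of Section 4, the exponent $3/2$ is optimal on bounded-degree networks, and polylogarithmic degrees already allow almost quadratically many steps.

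Several questions remain open. Our bounds place the transition between these two behaviors between degree $\log m$ and degree $\log^5m$, and its exact location is unknown. Our slow runs also rely on carefully chosen orders. It would be interesting to know whether uniformly random picks converge faster in expectation.
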